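\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\risk}{\mathsf R}

\title{Many Pairs, One Equation:\\
An Elementary Proof of the Effective-Rank Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forcing a linear reader to pass a transformation audit exactly has a price on
fresh data. Ahnouch and Elaachak computed that price for correlated Gaussian
audits: it is an inverse beta variable whose parameters are set by the audit
rank $s$ and the population rank $r$. Their proof quotes the law of a projection
onto a Haar-random plane. We prove the whole theorem without that step. In a
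suitable basis of the audit, the population-optimal reader already satisfies
every constraint but one. Solving the remaining scalar equation multiplies its
risk by $1+X/Y$, where $X\sim\chi^2_s$ and $Y\sim\chi^2_{r-s}$ are independent
statistics of the audit itself. When $s\ge r$, the same equation has no
solution. The tools are Gram--Schmidt, Cauchy--Schwarz, and the independence of
uncorrelated jointly Gaussian variables.
\end{abstract}

\section{Introduction}

A transformation audit lists pairs of inputs that a model ought to score
equally, and each pair puts one linear constraint on a linear reader. Meeting
all of these constraints can raise the reader's drift on pairs outside the
audit. The main theorem of \citet[Theorem~1]{ae} gives the exact distribution of
the smallest attainable drift in a Gaussian model. It allows singular
populations and redundant pairs, and it identifies the rank at which the
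constraints become impossible to meet.

The original argument chooses an orthonormal basis of the audit before looking
at the data. It must then determine how a fixed direction lies relative to a
random $s$-plane. We choose the basis after looking at the residual of the best
calibrated reader. This costs nothing, because that residual is independent of
the scores of all possible corrections. With the residual as the last basis
vector, only one constraint is violated, and the cost of meeting it can be read
off directly.

This gives a self-contained proof of every assertion of the theorem. The beta
law and the infeasibility threshold come from one equation, and the mean and the
limit come from the resulting ratio of sums of squares.

\medskip
\noindent\textbf{Positioning.}
The theorem, and the one-line proof of its kernel case, belong to \citet{ae},
who take the projection law from \citet{muirhead}. The shortest proof of that
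law known to us exchanges the random plane for a random vector by symmetry
\citep[see][]{fm,dg}. A second classical route passes through Hotelling's $T^2$
and an inverse Wishart matrix, and it is the closest earlier work. The device of
a data-dependent orthonormal basis comes from the treatments of $T^2$ by
\citet{wijsman} and \citet{bowker}, and the chi-square law for least-norm
solutions of Gaussian systems appears in \citet[Lemma~A.15]{co}. Our
Lemma~\ref{lem:gs} is the diagonal part of the decomposition of
\citet{bartlett}. Writing a calibrated filter as a fixed filter plus a
correction is routine in adaptive beamforming, where similar chi-square ratios
occur \citep{besson}. We claim none of these devices, and assume none of these
results. What we add is their arrangement: changing the basis of the audit
equations \emph{before} solving them removes both the random plane and the
matrix inverse. Section~\ref{sec:compare} compares the routes.

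\section{Audits are linear systems}

Fix a $d\times d$ matrix $T\succeq0$ of rank $r$, a $k\times m$ matrix $A$ of
rank $s$, and a unit vector $a\in\R^d$, the anchor. The audit is
$D_{\rm aud}=T^{1/2}ZA$, where the entries of $Z\in\R^{d\times k}$ are
independent $N(0,1)$. A reader $w\in\R^d$ has risk $\risk(w)=w^\top Tw$. Call it
\emph{calibrated} if $a^\top w=1$, and \emph{feasible} if in addition
$D_{\rm aud}^\top w=0$. With $F=\operatorname{col}(A)$, the last condition says
\begin{equation}
 (T^{1/2}w)^\top Zc=0\qquad\text{for all }c\in F.
 \label{eq:audit}
\end{equation}
We write $\risk_{\min}$ for the least risk of a feasible reader, $T^\dagger$ for
the pseudoinverse, and $P_L$ for the orthogonal projection onto a subspace $L$.

The variables $x^\top Zc$ are centered and jointly Gaussian, and expanding in
the entries of $Z$ gives
\begin{equation}
 \E\bigl[(x^\top Zc)(\tilde x^\top Z\tilde c)\bigr]
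 =(x^\top\tilde x)(c^\top\tilde c).
 \label{eq:cov}
\end{equation}
Orthogonality on either side therefore gives independence. Likewise, a standard
Gaussian vector has independent $N(0,1)$ coordinates in any orthonormal basis,
so its projection onto a fixed $n$-dimensional subspace has squared length
$\chi^2_n$.

\begin{lemma}[Gram--Schmidt residuals]
\label{lem:gs}
Let $z_1,z_2,\ldots$ be independent standard Gaussian vectors in a Euclidean
space of dimension $r-1$. Let $p_j$ be the component of $z_j$ orthogonal to
$z_1,\ldots,z_{j-1}$. Then $\|p_j\|^2\sim\chi^2_{r-j}$ for $j<r$, and $p_j=0$
almost surely for $j\ge r$.
\end{lemma}
\begin{proof}
Let $j<r$. By induction, $p_1,\ldots,p_{j-1}$ are almost surely nonzero. Given
$z_1,\ldots,z_{j-1}$, the vector $p_j$ is then the projection of $z_j$ onto a
fixed subspace of dimension $r-j$, which gives its law. It follows that
$z_1,\ldots,z_{r-1}$ almost surely span the space, so later residuals vanish.
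\end{proof}

\section{The effective-rank law from one equation}

\begin{theorem}[Ahnouch and Elaachak]
\label{thm:main}
Put $a_0=P_{\ker T}a$. When $a_0=0$, put
$\risk_\star=(a^\top T^\dagger a)^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item For $a_0\ne0$, the reader $a_0/\|a_0\|^2$ is feasible and its risk is
zero.
\item For $a_0=0$ and $s<r$, almost surely the minimum is attained and
$\risk_{\min}=\risk_\star/U$. Here $U\equiv1$ if $s=0$, and otherwise
$U\sim\operatorname{Beta}\bigl(\frac{r-s}2,\frac s2\bigr)$.
\item For $a_0=0$ and $s\ge r$, almost surely no reader is feasible.
\end{enumerate}
Suppose further that $a_0=0$ and $1\le s<r$. Any feasible reader $w$, which may
depend on the audit, satisfies
\begin{equation}
 \Pp\{\risk(w)>\varrho\risk_\star\}
 \ge I_{1/\varrho}\Bigl(\frac{r-s}2,\frac s2\Bigr)
 \qquad(\varrho\ge1),
 \label{eq:tail}
\end{equation}
with $I$ the regularized incomplete beta function. Also
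\begin{equation}
 \E\,\risk_{\min}=
 \begin{cases}
  \risk_\star\dfrac{r-2}{r-s-2},& s\le r-3,\\[6pt]
  \infty,& s\in\{r-2,r-1\}.
 \end{cases}
 \label{eq:mean}
\end{equation}
Finally, $\risk_{\min}/\risk_\star\to\gamma/(\gamma-1)$ in probability whenever
$r,s\to\infty$ with $r/s\to\gamma>1$.
\end{theorem}

\begin{proof}
Since $T^{1/2}a_0=0$ and $a^\top a_0=\|a_0\|^2$, (i) holds. Assume from now on
that $a_0=0$, that is, $a\in\operatorname{range}(T)$.

\smallskip\noindent\emph{Step 1: start at the best calibrated reader.}
The reader $w_\star=\risk_\star T^\dagger a$ is calibrated, and
$Tw_\star=\risk_\star a$. Put $y=T^{1/2}w_\star$ and $H=T^{1/2}(a^\perp)$. Then
$\|y\|^2=\risk_\star$ and $y\perp H$. Because $\ker T\subseteq a^\perp$, we have
$\dim H=(d-1)-(d-r)=r-1$. The calibrated readers form the set
$w_\star+a^\perp$, so for them $T^{1/2}w=y+x$ with $x$ ranging over $H$, and
\[
 \risk(w)=\risk_\star+\|x\|^2 .
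\]
Let $g=P_FZ^\top y$ be the audit residual of $w_\star$. Condition
\eqref{eq:audit} becomes
\begin{equation}
 x^\top Zc=-g^\top c\qquad\text{for all }c\in F.
 \label{eq:system}
\end{equation}
If $s=0$, then $x=0$ is optimal and we are done. Otherwise
$X=\|g\|^2/\risk_\star\sim\chi^2_s$, since $Z^\top y/\|y\|$ is standard
Gaussian. In particular $g\ne0$ almost surely.

\smallskip\noindent\emph{Step 2: put the whole residual in one equation.}
As $y\perp H$, \eqref{eq:cov} shows that $P_HZ$ is independent of $g$. Condition
on $g$, and take an orthonormal basis $c_1,\ldots,c_s$ of $F$ with
$g=\|g\|c_s$. (Gram--Schmidt supplies one as a measurable function of $g$.) By
\eqref{eq:cov}, the vectors $z_j=P_HZc_j$ are independent standard Gaussian
vectors in $H$. In this basis \eqref{eq:system} reads
\[
 x\perp z_1,\ldots,z_{s-1},\qquad x^\top z_s=-\|g\| .
\]
Under the first condition we may replace $z_s$ by its component $p$ orthogonal
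to $z_1,\ldots,z_{s-1}$, which leaves
\begin{equation}
 x^\top p=-\|g\|.
 \label{eq:one}
\end{equation}

\smallskip\noindent\emph{Step 3: solve it.}
If $s\ge r$, then $p=0$ almost surely by Lemma~\ref{lem:gs}, so \eqref{eq:one}
has no solution. This is (iii). If $s<r$, the lemma gives
$Y=\|p\|^2\sim\chi^2_{r-s}$ for every value of $g$, so $Y$ is independent of
$g$. By Cauchy--Schwarz, the shortest solution of \eqref{eq:one} is
$x=-\|g\|p/Y$. It lies in $H$ and is orthogonal to $z_1,\ldots,z_{s-1}$. Hence
\begin{equation}
 \boxed{\ \risk_{\min}=\risk_\star\Bigl(1+\frac XY\Bigr),\qquad
 X\sim\chi^2_s,\quad Y\sim\chi^2_{r-s}\ \text{ independent}.\ }
 \label{eq:ratio}
\end{equation}
This is (ii), because $U=Y/(X+Y)$ is the standard chi-square form of a
$\operatorname{Beta}(\frac{r-s}2,\frac s2)$ variable.

\smallskip\noindent\emph{Tail, mean, and limit.}
A feasible reader has $\risk(w)\ge\risk_\star/U$, so the left side of
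\eqref{eq:tail} is at least $\Pp\{U<1/\varrho\}$, which is the right side. With
$n=r-s$,
\[
 \E\,Y^{-1}
 =\frac{\int_0^\infty t^{n/2-2}e^{-t/2}\,dt}
       {\int_0^\infty t^{n/2-1}e^{-t/2}\,dt}
\]
equals $1/(n-2)$ for $n\ge3$ and is infinite for $n=1,2$. Since
$\E(X/Y)=s\,\E\,Y^{-1}$, \eqref{eq:mean} follows. In the limiting regime both
$s$ and $n$ diverge, so $X/s\to1$ and $Y/n\to1$ in probability by the weak law
of large numbers. As $s/n\to1/(\gamma-1)$, we get
$1+X/Y\to\gamma/(\gamma-1)$.
\end{proof}

Both variables in \eqref{eq:ratio} have a meaning for the audit. The numerator
measures how badly $w_\star$ fails it. The denominator measures how strongly a
correction can act on the one failed constraint without disturbing the other
$s-1$.

\section{From random planes to one residual}
\label{sec:compare}

The routes named in the introduction share a core with the proof above. Each
passes to $T^{1/2}w$ or an equivalent coordinate, takes an orthonormal basis of
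$F$, uses the general position of Gaussian vectors, and solves a least-norm
problem. When written out in full, each also conditions on an independent object
and projects a Gaussian vector. They differ in what they add to this core.

\begin{center}
\small
\begin{tabular}{@{}p{0.25\linewidth}p{0.69\linewidth}@{}}
\toprule
route & additional steps \\
\midrule
original proof, with the projection law proved by symmetry
& Show that the law of the audit span is invariant under $O(r)$. Deduce that all
anchor directions give the same law. Replace the anchor by an auxiliary Gaussian
vector, and average in the opposite order. \\[4pt]
Hotelling's $T^2$
& Split off $w_\star$ and adapt the basis to $g$. Express the excess risk as a
quadratic form in an inverse Gram matrix. Identify a diagonal entry of that
inverse by a Schur complement or a determinant ratio. \\[4pt]
this paper
& Split off $w_\star$ and adapt the basis to $g$. \\
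\bottomrule
\end{tabular}
\end{center}

The two steps in the last row are choices made within the core: one fixes the
origin of the least-norm problem, and the other fixes a basis that was needed
anyway. No theorem about random subspaces or random matrix inverses follows
them. Nor is the symmetry of the audit span being used implicitly. The proof
never mixes $y$ with $H$, and so it still applies when that symmetry fails.

\begin{corollary}[Arbitrary residual]
\label{cor:residual}
Let $a_0=0$ and $1\le s<r$, and define $y,H,g$ as in Step~1. Assume only that
the columns of $P_HZ$ are independent standard Gaussian vectors in $H$, and that
$P_HZ$ is independent of $Z^\top y$. Then almost surely
\[
 \risk_{\min}=\risk_\star+\|g\|^2/Y,
 \qquad Y\sim\chi^2_{r-s}\ \text{ independent of }g.
\]
If $Z^\top y/\|y\|$ has second-moment matrix $I_k$, then \eqref{eq:mean} still
holds.
\end{corollary}
\begin{proof}
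For $s<r$, the law of $Z^\top y$ entered Steps 1--3 only to identify the law of
$X$. When $g=0$, any fixed orthonormal basis serves in Step~2. The moment
assumption gives $\E\|g\|^2=\risk_\star\operatorname{tr}P_F=s\,\risk_\star$,
which is all that the computation of the mean requires.
\end{proof}

For example, take $T=I_r$, $a=e_1$ and $A=I_s$, and replace the first row of $Z$
by independent random signs. The audit span is no longer Haar distributed, and
$\risk_{\min}=1+s/Y$, but the mean is unchanged.

\section{Limitations and conclusion}

The original proof is already brief once its citation is granted. The saving
here lies in the number of facts needed for a complete argument, and the
techniques used are classical. The beta law still requires Gaussian innovations
and a deterministic $A$, and Corollary~\ref{cor:residual} relaxes Gaussianity in
one direction only. The graph certificate and the deployment gate of \citet{ae}
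do not depend on Theorem~\ref{thm:main} and are not treated here.

However many pairs an audit records, the best calibrated reader fails it along a
single direction. Calibration and the other constraints leave $r-s$ dimensions
in which to correct that failure. The correction costs $\risk_\star X/Y$, and it
is impossible once no dimension is left.

\begin{thebibliography}{9}
\small

\bibitem[Ahnouch and Elaachak(2026)]{ae}
M.~Ahnouch and L.~Elaachak.
Interpolation is not invariance: Pair count is not coverage in transformation
audits. arXiv:2609.14870, 2026.

\bibitem[Bartlett(1933)]{bartlett}
M.~S. Bartlett.
On the theory of statistical regression.
\emph{Proc. Roy. Soc. Edinburgh}, 53:260--283, 1933.

\bibitem[Besson(2021)]{besson}
O.~Besson.
A short overview of adaptive multichannel filters SNR loss analysis.
arXiv:2102.01421, 2021.

\bibitem[Bowker(1960)]{bowker}
A.~H. Bowker.
A representation of Hotelling's $T^2$ and Anderson's classification statistic
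$W$ in terms of simple statistics.
In \emph{Contributions to Probability and Statistics}. Stanford University
Press, 1960.

\bibitem[Cartis and Otemissov(2020)]{co}
C.~Cartis and A.~Otemissov.
A dimensionality reduction technique for unconstrained global optimization of
functions with low effective dimensionality. arXiv:2003.09673, 2020.

\bibitem[Dasgupta and Gupta(2003)]{dg}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem[Frankl and Maehara(1990)]{fm}
P.~Frankl and H.~Maehara.
Some geometric applications of the beta distribution.
\emph{Ann. Inst. Statist. Math.}, 42:463--474, 1990.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Wijsman(1957)]{wijsman}
R.~A. Wijsman.
Random orthogonal transformations and their use in some classical distribution
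problems in multivariate analysis.
\emph{Ann. Math. Statist.}, 28(2):415--423, 1957.

\end{thebibliography}
\end{document}
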